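# Resolvents of convex functions and an averaged shrinking projection method with persistent errors on geodesic spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the shrinking projection method for a convex function having a minimizer on an admissible complete CAT(1) space, when the errors of the metric projections need not tend to zero. We add one convex combination, with vanishing and nonsummable coefficients, to each step. For any limiting tolerance $\epsilon_0<\pi/2$, the residuals then tend to zero, the values at the resolvents tend to the minimum, and the iterates are asymptotically within $\epsilon_0$ of the minimizer nearest to the anchor. Convexity of half-spaces is not assumed. For the method without this combination, we prove the same conclusions on locally compact spaces, and we determine the worst limiting residual on Hilbert spheres for tolerances below $\pi/4$.

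## 1 Introduction

The shrinking projection method of Takahashi, Takeuchi, and Kubota [10] approximates a fixed point by projecting an anchor point onto a decreasing sequence of sets. These projections can rarely be computed exactly. Kimura [6] allowed nonsummable errors in them on Hadamard spaces. Ibaraki and Saejung [3] treated such errors for cutter type mappings on Banach spaces, and Takeuchi [11] proposed a variant with allowable ranges. Our starting point is the following result on convex minimization. The notation is explained in Section 2.

**Theorem 1** (Kimura [7]). *Let $X$ be an admissible complete* CAT(1) *space in which every half-space $\{z: d(y,z)\le d(x,z)\}$ is convex. Let $f$ be a proper lower semicontinuous convex function on $X$ with $S=\operatorname{argmin}f\neq\emptyset$. Let $\{\alpha_n\}\subset[0,1[$ satisfy $\alpha_0=\sup_n\alpha_n<1$, let $\{\epsilon_n\}\subset[0,\pi/4[$, and put $\epsilon_0=\limsup_n\epsilon_n$. Starting from $x_1=u\in X$ and $C_1=X$, let*

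$$
\begin{aligned}
&y_n=\alpha_nx_n\oplus(1-\alpha_n)J_fx_n,\\
&C_{n+1}=\{z\in C_n: d(y_n,z)\le d(x_n,z)\},\\
&x_{n+1}\in C_{n+1}\ \text{ with }\ \cos d(u,x_{n+1})\ge\cos d(u,C_{n+1})\cos\epsilon_n .
\end{aligned}
$$

*Then $\limsup_n d(x_n,J_fx_n)\le 2\epsilon_0/(1-\alpha_0)$ and*

$$\limsup_{n\to\infty}f(J_fx_n)\le\min f+\pi\Big(\sec^2\frac{2\epsilon_0}{1-\alpha_0}+1\Big)\sin\frac{\epsilon_0}{1-\alpha_0}.$$

*If $\epsilon_0=0$, then $x_n\to P_Su$.*

When $\epsilon_0>0$, both error terms are positive and the distance from $x_n$ to $S$ is not estimated. This reflects the behavior of the scheme. In Example 7 it stays at a distance close to $\pi/2$ from $S$, although $\epsilon_0$ is as small as we like.

In this paper we move only part of the way from $x_n$ to the approximate projection, with coefficients $\beta_n\to0$ such that $\sum_n\beta_n=\infty$. Theorem 4 shows that, for every $\epsilon_0<\pi/2$, both error terms become zero and $\limsup_n d(x_n,P_Su)\le\epsilon_0$. It needs no assumption on half-spaces. It also gives a criterion for $S\ne\emptyset$ and, for $\beta_n=n^{-2/3}$, rates whose exponents do not depend on the errors. To our knowledge, the earlier estimates for this method with nonsummable errors do not yield a vanishing residual when $\epsilon_0>0$.

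We then return to the scheme of Theorem 1 itself. On locally compact spaces, its error terms can also be replaced by zero. On Hilbert spheres, we replace its residual bound by the best possible one, which is at most $\epsilon_0\sqrt{2/(1-\alpha_0)}$.

The averaging step is borrowed from the conditional gradient method with open loop step sizes [2]. Jiang, Abolfazli, Mokhtari, and Yazdandoost Hamedani [4] combined such a step with a cutting plane for smooth bilevel problems in Euclidean spaces. Our argument for locally compact spaces is the classical one for cutting plane methods [5]. Kimura and Kohsaka [9] obtained existence criteria and a convergent Halpern type iteration without any assumption on half-spaces, but their schemes contain no projections onto shrinking sets.

## 2 Preliminaries

A CAT(1) space $X$ is *admissible* if $d(x,y)<\pi/2$ for all $x,y\in X$; see [1] for the basic theory. Throughout, $X$ is an admissible complete CAT(1) space. For $x,z\in X$ and $\beta\in[0,1]$, the point $x'=\beta z\oplus(1-\beta)x$ is the point of the geodesic segment $[x,z]$ with $d(x,x')=\beta d(x,z)$. Put $\ell=d(x,z)$. For every $v\in X$, comparison with the sphere gives

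$$\cos d(x',v)\sin\ell\ge\cos d(z,v)\sin(\beta\ell)+\cos d(x,v)\sin((1-\beta)\ell);$$

see [9, Lemma 2.3]. In particular,

$$\cos d(x',v)\ge\beta\cos d(z,v)+(1-\beta)\cos d(x,v).\tag{1}$$

Put $\gamma=\cos\ell$ and $\rho=\sin(\beta\ell)/\sin\ell$, with $\rho=\beta$ if $\ell=0$. Expanding $\sin(\ell-\beta\ell)$ in the comparison inequality, we get

$$\cos d(x',v)\ge\cos(\beta\ell)\cos d(x,v)+\rho\big(\cos d(z,v)-\gamma\cos d(x,v)\big).\tag{2}$$

Since $\beta\le\rho\le2\beta$ and $\cos(\beta\ell)\ge1-\frac54\beta^2$, it follows that

$$\cos d(x',v)\ge(1-2\beta\gamma-2\beta^2)\cos d(x,v)+\beta\cos d(z,v).\tag{3}$$

Every nonempty closed convex set $D\subset X$ contains a unique point $P_Du$ nearest to a given $u\in X$. It satisfies

$$\cos d(u,z)\le\cos d(u,P_Du)\cos d(P_Du,z)\qquad(z\in D).\tag{4}$$

To see this, take $x=P_Du$ and $v=u$ in (2), use $d(x',u)\ge d(x,u)$, divide by $\rho$, and let $\beta\downarrow0$.

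Let $\{D_j\}$ be a decreasing sequence of nonempty closed convex sets with $\sup_jd(u,D_j)<\pi/2$. By (4), $\cos d(P_{D_j}u,P_{D_i}u)\ge\cos d(u,D_i)/\cos d(u,D_j)$ for $i\ge j$, so $\{P_{D_j}u\}$ is a Cauchy sequence. Its limit lies in $D=\bigcap_jD_j$, at distance $\lim_jd(u,D_j)\le d(u,D)$ from $u$. Hence

$$D\ne\emptyset\quad\text{and}\quad P_{D_j}u\to P_Du.\tag{5}$$

For $t\in[0,\pi/2[$, let $\varphi(t)=\tan t\sin t=\sec t-\cos t$. The derivative $\varphi'(t)=(1+\sec^2t)\sin t$ is increasing and at least $2t$, so $\varphi$ is convex and $\varphi(t)\ge t^2$.

Let $f:X\to\,]-\infty,+\infty]$ be proper, lower semicontinuous, and convex, and let $S=\operatorname{argmin}f$. By Kimura and Kohsaka [8, Theorem 4.2], the function $f+\varphi(d(\cdot,x))$ has a unique minimizer $J_fx$ for each $x\in X$. The mapping $J_f$ is the resolvent of $f$. We measure progress by the normalized Moreau envelope

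$$h(x)=\min_{y\in X}\big(f(y)+\varphi(d(y,x))\big)-\inf f=f(J_fx)-\inf f+\varphi(d(x,J_fx)).$$

The next lemma shows, among other things, that $\inf f$ is finite.

**Lemma 2.** *Let $x\in X$, $w=J_fx$, and $\delta=d(x,w)$.*

(i) *We have $f(w)-\inf f\le\frac\pi2\varphi'(\delta)$, $\ \delta^2\le h(x)\le\pi\varphi'(\delta)$, and $\min\{h(x),1\}\le10\delta$.*

(ii) *If $f(z)\le f(w)$, then $\cos d(x,z)\le\cos\delta\cos d(w,z)$, and $d(y,z)\le d(x,z)$ for all $y\in[x,w]$.*

*Proof.* (i) Let $f(q)<\infty$. Comparing $w$ with $tq\oplus(1-t)w$ for small $t>0$, we have

$$t(f(w)-f(q))\le\varphi(\delta+t\pi/2)-\varphi(\delta).$$

Dividing by $t$ and letting $t\downarrow0$ gives the first inequality. The bounds on $h(x)$ follow from $\delta^2\le\varphi(\delta)\le\delta\varphi'(\delta)$. The last inequality is trivial for $\delta>\pi/4$, and otherwise follows from $\varphi'(\delta)\le3\delta$.

(ii) By the definition of $J_f$, the point $w$ is the metric projection of $x$ onto the closed convex set $\{z:f(z)\le f(w)\}$. Thus (4) gives the first assertion. In particular $d(w,z)\le d(x,z)$, and (1) gives the second. □

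**Lemma 3.** *Let $u\in X$, and let $\{x_n\}\subset X$ satisfy $h(x_n)\to0$ and $\omega=\liminf_n\cos d(u,x_n)>0$. Then $S\neq\emptyset$ and*

$$\liminf_{n\to\infty}\cos d(x_n,P_Su)\ge\frac{\omega}{\cos d(u,S)}.$$

*Proof.* Let $D_j=\{z:f(z)\le\inf f+1/j\}$ and $q_j=P_{D_j}u$. Since $h(x_n)\to0$, we have $d(x_n,J_fx_n)\to0$, and $J_fx_n\in D_j$ for each fixed $j$ and all large $n$. Applying (4) to $J_fx_n$, we obtain

$$\omega\le\cos d(u,q_j)\liminf_{n\to\infty}\cos d(q_j,x_n).$$

Hence $\sup_jd(u,D_j)<\pi/2$. By (5), $S=\bigcap_jD_j$ is nonempty and $q_j\to P_Su$. It remains to let $j\to\infty$. □

## 3 Approximation of a minimizer under persistent errors

The following is our main result.

**Theorem 4.** *Let $X$ be an admissible complete* CAT(1) *space, let $f:X\to\,]-\infty,+\infty]$ be a proper lower semicontinuous convex function, and let $S=\operatorname{argmin}f$. Let $\{\alpha_n\}\subset[0,1[$, $\{\beta_n\}\subset\,]0,1]$, and $\{\epsilon_n\}\subset[0,\pi/2[$ satisfy*

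$$\alpha_0=\sup_n\alpha_n<1,\qquad\beta_n\to0,\qquad\sum_{n=1}^\infty\beta_n=\infty,\qquad\epsilon_0=\limsup_{n\to\infty}\epsilon_n<\frac\pi2.$$

*Let $u,x_1\in X$ and $C_1=X$, and suppose that, for each $n\in\mathbb N$,*

$$
\begin{aligned}
&y_n=\alpha_nx_n\oplus(1-\alpha_n)J_fx_n,\\
&C_{n+1}=\{z\in C_n:d(y_n,z)\le d(x_n,z)\},\\
&z_n\in C_{n+1}\ \text{ with }\ \cos d(u,z_n)\ge\cos d(u,C_{n+1})\cos\epsilon_n,\\
&x_{n+1}=\beta_nz_n\oplus(1-\beta_n)x_n.
\end{aligned}\tag{6}
$$

*Then $S\ne\emptyset$ if and only if $\sup_nd(u,C_n)<\pi/2$. In this case, the following hold.*

(i) *$\lim_nd(x_n,J_fx_n)=0$ and $\lim_nf(J_fx_n)=\min f$.*

(ii) *$\limsup_nd(x_n,P_Su)\le\epsilon_0$. More precisely, if $e_1=0$ and $e_{n+1}=(1-\beta_n)e_n+\beta_n\cos\epsilon_n$, then*

$$\liminf_{n\to\infty}\cos d(x_n,P_Su)\ge\liminf_{n\to\infty}e_n\ge\cos\epsilon_0.$$

(iii) *If $\beta_n=n^{-2/3}$, then $f(J_fx_n)-\min f=O(n^{-1/3})$ and $d(x_n,J_fx_n)=O(n^{-1/6})$.*

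By Lemma 2(ii), the closed set $C_{n+1}$ contains $S$. It also contains any one of $J_fx_1,\dots,J_fx_n$ at which $f$ is smallest, so it is nonempty. Thus $z_n$ can always be chosen when $\epsilon_n>0$. When $\epsilon_n=0$, it can be chosen if $C_{n+1}$ is convex, as in Theorem 1, or compact.

The proof rests on the fact that every point of the newest half-space gives a descent direction for $h$, however far it is from the exact projection. Since $h$ may be unbounded, we work with $V=\log(1+h)$.

**Lemma 5.** *Let $0<k\le1$, $0\le\alpha\le1-k$, and $0<\beta\le k/8$. Let $x\in X$ and $y=\alpha x\oplus(1-\alpha)J_fx$, and let $z\in X$ satisfy $d(y,z)\le d(x,z)$. Then $x'=\beta z\oplus(1-\beta)x$ satisfies*

$$V(x')\le V(x)-\frac{k}{400}\,\beta\cos d(x,z)\,\min\{V(x),1\}^2+\frac{100}{k^2}\,\beta^2.$$

*Proof.* Put $w=J_fx$, $\gamma=\cos d(x,z)$, $g=\min\{h(x),1\}$, and

$$\delta=d(x,w),\qquad\delta'=d(x',w),\qquad s=d(x,y),\qquad s'=d(x',y).$$

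Since $V\le h$, it suffices to prove the inequality with $g$ in place of $\min\{V(x),1\}$. We have $s\ge k\delta$, and the triangle inequality through $y$ gives $\delta'-\delta\le s'-s$. Apply (2) with $v=y$. Using $\cos d(z,y)\ge\gamma$ and $1-\cos s\ge\frac25s^2$, we get

$$\cos s'-\cos s\ge\tfrac25\beta\gamma s^2-\tfrac54\beta^2.\tag{7}$$

We shall also use $V(x')-V(x)\le(h(x')-h(x))/(1+h(x))$.

*Case 1: $\gamma s^2\ge8\beta$.* By (7), $\cos s'-\cos s\ge\beta\gamma s^2/5>0$. Hence $s'<s$ and $\cos s'-\cos s\le s(s-s')$, so that $s-s'\ge\beta\gamma s/5$. Therefore

$$\delta'\le\delta-\pi t,\qquad\text{where }t=\frac{k\beta\gamma\delta}{5\pi}\in\,]0,1[.$$

Let $f(q)<\infty$ and $w_t=tq\oplus(1-t)w$. Then

$$d(x',w_t)\le\delta'+\frac{\pi t}2\le\delta-\frac{\pi t}2\le(1-t)\delta.$$

The convexity of $f$ and $\varphi$ yields

$$f(w_t)+\varphi(d(x',w_t))\le(1-t)\big(f(w)+\varphi(\delta)\big)+tf(q).$$

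Taking the infimum over $q$, we obtain $h(x')\le(1-t)h(x)$. Since $h(x)/(1+h(x))\ge g/2$, and $\delta\ge g/10$ by Lemma 2(i),

$$V(x')-V(x)\le-\frac{tg}2\le-\frac{k\beta\gamma g^2}{100\pi}\le-\frac{k\beta\gamma g^2}{400}.$$

*Case 2: $\gamma s^2<8\beta$.* Since $g\le10\delta\le10s/k$, we have $k\beta\gamma g^2/400\le2\beta^2/k$. Moreover $h(x')-h(x)\le\varphi(\delta')-\varphi(\delta)$. It is therefore enough to show that

$$\varphi(\delta')-\varphi(\delta)\le\frac{84\beta^2}{k^2}(1+h(x)).\tag{8}$$

We may assume that $\delta'>\delta$, and hence that $s'>s$.

Suppose first that $\delta\le\pi/4$. Then $\delta'\le\delta+\beta\pi/2<\pi/3$, and $\varphi'(\tau)\le5\tau$ on $[0,\pi/3]$. We also have $\delta'+\delta\le2\delta+s'-s\le(s'+s)/k$. From $\sin\tau\ge2\tau/\pi$ on $[0,\pi/2]$ and (7), we get $s'^2-s^2\le\pi(\cos s-\cos s')\le4\beta^2$. Consequently,

$$\varphi(\delta')-\varphi(\delta)\le\frac52(\delta'^2-\delta^2)\le\frac5{2k}(s'^2-s^2)\le\frac{10\beta^2}k,$$

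which implies (8).

Suppose next that $\delta>\pi/4$. Then $\gamma<8\beta/s^2<13\beta/k^2$. By (3) with $v=w$, we have $\cos\delta'\ge(1-r)\cos\delta$, where $r=28\beta^2/k^2<1/2$. Thus

$$\varphi(\delta')\le(1+2r)\sec\delta-(1-r)\cos\delta\le\varphi(\delta)+3r\sec\delta.$$

Since $\sec\delta\le1+\varphi(\delta)\le1+h(x)$, we again obtain (8). □

*Proof of Theorem 4.* If $S\ne\emptyset$, then $d(u,C_n)\le d(u,S)<\pi/2$ for all $n$. From now on, assume only that $\sup_nd(u,C_n)<\pi/2$. Since $\sup_n\epsilon_n<\pi/2$, we have

$$\mu=\inf_n\cos d(u,z_n)>0.$$

Put $V_n=V(x_n)$, $\gamma_n=\cos d(x_n,z_n)$, and

$$k=1-\alpha_0,\qquad a=\frac k{400},\qquad K=\frac{100}{k^2},\qquad\lambda=\frac{a\mu}8,\qquad b=\frac\lambda K.$$

Note that $b\le\min\{k/8,\mu/4\}$. Fix $\theta\in\,]0,1]$, and take any $N$ such that $\beta_i\le b\theta^2$ for all $i\ge N$. By Lemma 5,

$$V_{i+1}\le V_i-a\beta_i\gamma_i\min\{V_i,1\}^2+K\beta_i^2\qquad(i\ge N).\tag{9}$$

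Individual values of $\gamma_i$ may be arbitrarily small, so we bound them from below on average. For $i\ge N$, inequality (3) with $v=u$ gives

$$\cos d(u,x_{i+1})-\cos d(u,x_i)\ge\beta_i(\mu-2\gamma_i-2\beta_i)\ge\beta_i\Big(\frac\mu2-2\gamma_i\Big).$$

The left-hand sides telescope. Hence

$$\sum_{i=m}^{n-1}\beta_i\gamma_i\ge\frac\mu4\sum_{i=m}^{n-1}\beta_i-\frac12\qquad(N\le m\le n).\tag{10}$$

If $N\le m\le n$ and $V_i\ge\theta$ for $m\le i<n$, then (9), (10), and $K\beta_i\le\lambda\theta^2$ imply

$$V_n\le V_m+\frac\theta2-\lambda\theta^2\sum_{i=m}^{n-1}\beta_i.\tag{11}$$

Let $n\ge N$. If $V_i\ge\theta$ for all $N\le i<n$, we apply (11) with $m=N$. Otherwise, let $m-1$ be the largest index in $[N,n-1]$ with $V_{m-1}<\theta$. Then $V_m\le\theta+K\beta_{m-1}^2\le3\theta/2$ by (9), and (11) gives $V_n\le2\theta$. In either case,

$$V_n\le\max\Big\{2\theta,\ V_N+\theta-\lambda\theta^2\sum_{i=N}^{n-1}\beta_i\Big\}\qquad(n\ge N).\tag{12}$$

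Since $\sum_i\beta_i=\infty$ and $\theta$ is arbitrary, $V_n\to0$, that is, $h(x_n)\to0$.

By (1) and induction, $\cos d(u,x_n)\ge\min\{\cos d(u,x_1),\mu\}>0$ for all $n$. Lemma 3 now shows that $S\neq\emptyset$, which proves the equivalence. Assertion (i) follows from $h(x_n)\to0$.

Since $S\subset C_{n+1}$, we have $\cos d(u,z_n)\ge\cos d(u,S)\cos\epsilon_n$. By (1) and induction, $\cos d(u,x_n)\ge e_n\cos d(u,S)$. Thus Lemma 3 gives $\liminf_n\cos d(x_n,P_Su)\ge\liminf_ne_n$. If $\eta<\cos\epsilon_0$, then $\eta-e_{n+1}\le(1-\beta_n)(\eta-e_n)$ for all large $n$. As $\sum_n\beta_n=\infty$, this implies $\liminf_ne_n\ge\eta$, and (ii) follows.

Finally, let $\beta_n=n^{-2/3}$. Choose $N_0$ so large that $V_{N_0}\le1$ and that $A=N_0^{1/3}$ satisfies $bA^2\ge1$ and $\lambda A\ge4$. For $j\ge0$, put $N_j=2^jN_0$ and $\theta_j=2^{-j/3}=AN_j^{-1/3}$. Then $\beta_i\le b\theta_j^2$ for $i\ge N_j$, so (12) applies with $N=N_j$ and $\theta=\theta_j$. Moreover,

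$$\lambda\theta_j^2\sum_{i=N_j}^{N_{j+1}-1}\beta_i\ge\frac{\lambda\theta_j^2N_j^{1/3}}2=\frac{\lambda A\theta_j}2\ge2\theta_j.$$

Hence $V_{N_j}\le3\theta_j$ implies $V_{N_{j+1}}\le2\theta_j\le3\theta_{j+1}$. By induction, $V_{N_j}\le3\theta_j$ for all $j$. Using (12) once more, we get

$$V_n\le4\theta_j\le4\cdot2^{1/3}A\,n^{-1/3}\qquad(N_j\le n\le N_{j+1}).$$

Therefore $h(x_n)=O(n^{-1/3})$. Both $f(J_fx_n)-\min f$ and $d(x_n,J_fx_n)^2$ are at most $h(x_n)$, so (iii) holds. □

The bound $\epsilon_0$ in (ii) cannot be lowered. Indeed, for $f=0$ we have $C_n=X$ and $P_Su=u$. With $\epsilon_n=\epsilon_0$, we may take $x_n=z_n=v$ for all $n$, where $d(u,v)=\epsilon_0$.

When $S\neq\emptyset$, the proof uses only the inclusions $S\subset C_{n+1}\subset\{z:d(y_n,z)\le d(x_n,z)\}$. Assertions (i)–(iii) therefore remain valid if some or all of the earlier half-spaces are discarded.

## 4 The choice of the coefficients

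Suppose that $S\ne\emptyset$. The choice $\beta_n=n^{-2/3}$ gives the rates in Theorem 4(iii). For $\beta_n=1/n$, the number $e_{n+1}$ is the arithmetic mean of $\cos\epsilon_1,\dots,\cos\epsilon_n$. With this choice, $x_n\to P_Su$ as soon as $(\epsilon_1+\dots+\epsilon_n)/n\to0$, even if $0<\epsilon_0<\pi/2$.

We now consider $\beta_n=1$, which is the scheme of Theorem 1. A Hilbert sphere is the unit sphere of a real Hilbert space with the metric $d(x,y)=\arccos\langle x,y\rangle$.

**Theorem 6.** *Let $X$, $f$, $\{\alpha_n\}$, $\{\epsilon_n\}$, $u$, and $x_1$ be as in Theorem 4, and suppose that $S\ne\emptyset$. Let $\{x_n\}$ satisfy (6) with $\beta_n=1$ for all $n$.*

(i) *If $X$ is locally compact, then $d(x_n,J_fx_n)\to0$, $f(J_fx_n)\to\min f$, and $\limsup_nd(x_n,P_Su)\le\epsilon_0$.*

(ii) *If $X$ is a closed convex subset of a Hilbert sphere, then $\delta=\limsup_nd(x_n,J_fx_n)$ is less than $\pi/2$ and satisfies*

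$$\tan\delta\,\tan\frac{(1-\alpha_0)\delta}2\le\tan^2\epsilon_0.\tag{13}$$

*In particular, $\delta\le\epsilon_0\sqrt{2/(1-\alpha_0)}$. Moreover, $\limsup_nf(J_fx_n)\le\min f+\frac\pi2(1+\sec^2\delta)\sin\delta$.*

*Proof.* Put $w_n=J_fx_n$ and $\delta_n=d(x_n,w_n)$. For $m>n$ we have $x_m\in C_{n+1}$, and hence

$$d(y_n,x_m)\le d(x_n,x_m).\tag{14}$$

(i) The space $X$ is compact by the Hopf–Rinow theorem [1, Proposition I.3.7]. By (14), $(1-\alpha_0)\delta_n\le d(x_n,y_n)\le2d(x_n,x_m)$ for $m>n$. If $\delta_n$ did not tend to $0$, then $\{x_n\}$ would have a uniformly separated subsequence, which is impossible. Thus $\delta_n\to0$, and $h(x_n)\to0$ by Lemma 2(i). Since $\cos d(u,x_{n+1})\ge\cos d(u,S)\cos\epsilon_n$, Lemma 3 gives the last assertion.

(ii) The sets $C_n$ are now closed and convex, and they contain $S$. By (5), $p_n=P_{C_n}u$ converges to a point $p$. By (4) and the choice of $x_{n+1}$, we have $\langle p_{n+1},x_{n+1}\rangle\ge\cos\epsilon_n$. Hence $\liminf_n\langle p,x_n\rangle\ge\cos\epsilon_0$.

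We may assume that $\delta>0$. Pass to a subsequence along which $0<\delta_n\to\delta$, $\alpha_n\to\alpha\le\alpha_0$, the sequence $\{f(w_n)\}$ is monotone, and $x_n\rightharpoonup\bar x$ and $w_n\rightharpoonup\bar w$ weakly. Then $\|\bar x\|\ge\langle p,\bar x\rangle\ge\cos\epsilon_0$. All indices below belong to this subsequence.

By Lemma 2(ii), $\langle x_n,w_m\rangle\le\cos\delta_n\langle w_n,w_m\rangle$ whenever $f(w_m)\le f(w_n)$. This holds either for all $m>n$ or for all $m<n$. Letting first the larger index and then the smaller one tend to infinity, we get

$$\langle\bar x,\bar w\rangle\le\|\bar w\|^2\cos\delta\le\cos\delta.\tag{15}$$

On the other hand, $(\sin\delta_n)y_n=\sin(\alpha_n\delta_n)x_n+\sin((1-\alpha_n)\delta_n)w_n$. Therefore, for $z\in X$,

$$d(y_n,z)\le d(x_n,z)\iff\langle z,w_n\rangle\ge\kappa(\alpha_n,\delta_n)\langle z,x_n\rangle,\tag{16}$$

where

$$\kappa(\alpha,\delta)=\frac{\sin\delta-\sin(\alpha\delta)}{\sin((1-\alpha)\delta)}=\cos\delta+\sin\delta\tan\frac{(1-\alpha)\delta}2.$$

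By (14), we may take $z=x_m$ with $m>n$. Letting $m\to\infty$ and then $n\to\infty$, and using (15), we obtain

$$\cos\delta\ge\langle\bar x,\bar w\rangle\ge\kappa(\alpha,\delta)\|\bar x\|^2\ge\kappa(\alpha_0,\delta)\cos^2\epsilon_0>0.$$

Thus $\delta<\pi/2$, and division by $\cos\delta\cos^2\epsilon_0$ gives (13).

The Maclaurin coefficients of the tangent are nonnegative, so the Cauchy–Schwarz inequality gives $\tan s\tan t\ge\tan^2\sqrt{st}$ for $s,t\in[0,\pi/2[$. Hence (13) implies $\delta\sqrt{(1-\alpha_0)/2}\le\epsilon_0$. The estimate of the values follows from Lemma 2(i). □

The next example satisfies all the assumptions of Theorem 1. It shows that (13) is optimal for all $\alpha_0\in[0,1[$ and $\epsilon_0\in\,]0,\pi/4[$, and that Theorem 4 fails for $\beta_n=1$.

**Example 7.** Let $\alpha_n=\alpha\in[0,1[$ and $\epsilon_n=\epsilon\in\,]0,\pi/4[$ for all $n$. Let $\delta\in\,]0,\pi/2[$ give equality in (13); equivalently, $\cos\delta=\kappa(\alpha,\delta)\cos^2\epsilon$. Then $\delta>\epsilon$. Since $\tan^2\epsilon<1$, we can choose $M$ with

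$$\delta+\frac{(1-\alpha)\delta}2<M<\frac\pi2.$$

Define $t\in\,]0,\delta[$ by $\cos\epsilon\cos t=\cos\delta$. The function

$$G(\tau)=\varphi(\arccos(\cos\epsilon\cos\tau))=\sec\epsilon\sec\tau-\cos\epsilon\cos\tau$$

is convex on $]-\pi/2,\pi/2[$. Since $\tau\mapsto\arccos(\cos\epsilon\cos\tau)$ is 1-Lipschitz, $\sigma=G'(t)$ satisfies $0<\sigma\le\varphi'(\delta)$. Take $\delta_1\in\,]0,\delta]$ with $\varphi'(\delta_1)=\sigma$, and put $r=(1-\alpha)\delta_1/2$. Then $r+t<M$.

Let $\xi_0,\xi_1,\dots$ be an orthonormal sequence in a Hilbert space. Put $c(\tau)=(\cos\tau)\xi_0+(\sin\tau)\xi_1$ and

$$u=x_1=c(0),\qquad x_n=(\cos\epsilon)c(r)+(\sin\epsilon)\xi_n\quad(n\ge2).$$

Let $X$ be the set of unit vectors in the closed convex cone generated by $c([0,M])$ and the points $x_n$. Any two generators have inner product at least $\cos^2\epsilon\cos M>0$, and hence so do any two points of $X$. Thus $X$ is an admissible closed convex subset of the Hilbert sphere. Define $f(c(\tau))=\sigma(M-\tau)$ for $\tau\in[0,M]$, and $f=+\infty$ elsewhere. Then $S=\{c(M)\}$, and minimization in $\tau$ gives

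$$J_fx_1=c(\delta_1),\qquad y_1=c(2r),\qquad J_fx_n=c(r+t)\quad(n\ge2).$$

In particular, $d(x_n,J_fx_n)=\delta$ for $n\ge2$.

We check that $\{x_n\}$ satisfies (6) with $\beta_n=1$. The point $c(r)$ is equidistant from $x_n$ and $y_n$ for every $n$. This is clear for $n=1$, and for $n\ge2$ it is the case of equality in (16), because $\cos t=\kappa(\alpha,\delta)\cos\epsilon$. For $m>n$, the vector $\xi_m$ is orthogonal to $x_n$ and $y_n$, so $x_m$ is also equidistant from them. Hence $c(r),x_m\in C_m$ for $m\ge2$. Every $z\in C_2$ satisfies $2r=d(u,y_1)\le2d(u,z)$. Therefore $d(u,C_m)=r$ and $\cos d(u,x_m)=\cos d(u,C_m)\cos\epsilon$, as required.

For all $n\ge2$, we thus have equality in (13), together with

$$f(J_fx_n)-\min f=\sigma(M-r-t)>0,\qquad d(x_n,S)\ge M-r.$$

As $\epsilon\downarrow0$ we have $r\to0$, while $M$ may be as close to $\pi/2$ as we like. For the same $X$, $f$, $u$, and $\epsilon$, every sequence in Theorem 4 satisfies $f(J_fx_n)\to\min f$ and $\limsup_nd(x_n,S)\le\epsilon$.
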